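\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\qu}{\overline q}
\newcommand{\ql}{\underline q}

\begin{document}
\title{Feedback Nash Equilibria with Finite-Dimensional Memory\\ in Differential Games with Impulse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic finite-horizon nonzero-sum games in which Player 1 steers the state continuously and Player 2 shifts it by costly impulses. Their feedback Nash equilibria have been studied through a verification theorem, which presupposes a regular solution of a Hamilton--Jacobi--Bellman equation coupled with quasi-variational inequalities. We prove that a semicontinuous form of this system has a solution in every dimension, without controllability. We assume continuous data, Lipschitz dynamics, compact action sets, and costs for Player 2 that are bounded below and include a fixed charge per impulse. Each solution yields an exact equilibrium, valid from every initial time and state, in feedback on the state and a finite-dimensional memory. The largest solution characterizes all equilibrium plays, and every limit point of an explicit backward scheme is such a play. These results allow relaxed controls, repeated and terminal impulses, and immediate reaction to deviations. The memory cannot be removed: on an open set of parameters, the scalar linear-quadratic game with bounded controls has no memoryless feedback Nash equilibrium.
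\end{abstract}

\section{Introduction}

A firm adjusts its output all the time, while its regulator acts rarely, because every intervention has a fixed cost. Sadana, Reddy and Zaccour \cite{SRZol,SRZ} modeled such situations as a nonzero-sum differential game between a continuous controller (Player 1) and an impulse controller (Player 2).

An open-loop equilibrium of this game need not remain an equilibrium once the state has left its planned path. For this reason, \cite{SRZ} asks for conditions under which a feedback Nash equilibrium (FNE) exists. It gives a verification theorem: a regular solution of a Hamilton--Jacobi--Bellman (HJB) equation for Player 1, coupled with quasi-variational inequalities (QVIs) for Player 2, produces an FNE. It then treats a scalar linear-quadratic game under an assumed form of the value functions. Relaxing the regularity assumptions and finding an algorithm for the general class are left as open problems.

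The difficulty is that each player's value jumps where the other player's decision switches. Player 1 may steer toward a threshold to provoke an impulse, and Player 2 may aim an earlier impulse just outside the set from which this is possible. Best responses can then fail to exist. We show that this really happens, and that it is repaired by letting the strategies depend on the costs that the players have been promised.

There are four results. The first three hold in any dimension under Assumption \ref{ass}, which asks for neither differentiability nor controllability and puts no sign restriction on Player 1's costs.

First, we prove a verification theorem for upper semicontinuous solutions of a one-sided HJB--QVI system (Theorem \ref{thm:ver}). The equilibrium is exact. Its memory is the pair of remaining costs. While Player 2 is delaying a prescribed impulse, it is instead the time, state and costs at which that impulse fell due.

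Second, the system always has a solution, so an equilibrium always exists (Theorem \ref{thm:ex}). The solution comes from an explicit backward scheme, all of whose limit points are equilibrium plays.

Third, the conditions are necessary as well as sufficient (Theorem \ref{thm:char}). The system has a largest solution $W^*$. A play arises in an equilibrium, with a memory of any size, if and only if each player's remaining cost never exceeds $W^*_i$ along it. If equilibrium costs are unique at every time and state, a memoryless FNE exists (Corollary \ref{cor}).

Fourth, memory cannot be avoided, even generically. The scalar linear-quadratic game of \cite{SRZ}, with bounded controls, has no memoryless FNE on an open set of parameters (Theorem \ref{thm:lq}).

The positive results use the following conventions. Player 1's controls are relaxed; ordinary measurable controls suffice for existence under the usual convexity condition. Several impulses may occur at one instant, including the terminal one. Actions are observed, and Player 2 may react at the instant a deviation begins. As in the definition of an FNE, only plays in which at least one player follows her strategy have to be defined.

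Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} describes the game. Section \ref{sec:fne} contains the general theory and Section \ref{sec:lq} the linear-quadratic game. Section \ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

\subsection{Literature review}\label{sec:lit}

For the present class of games, open-loop equilibria are studied in \cite{SRZol}, sampled-data equilibria in \cite{SRBZ}, and feedback equilibria in \cite{SRZ,SRZls}. Verification theorems and solvable examples for stochastic nonzero-sum impulse games appear in \cite{Aid,CDS}, and policy iteration algorithms in \cite{Aid2,Zab}. Perninge \cite{Per} recently obtained $\varepsilon$-Nash equilibria, for a given initial condition, in possibly degenerate controller--stopper games.

The closest work in method is that of Averboukh \cite{Av}, on games with ordinary controls and separated dynamics. He proves that an upper semicontinuous value multifunction exists, and uses it to construct strategies with a guide that stores expected payoffs. His equilibrium inequalities hold in the limit of step-by-step motions, and his model has no impulses. Set values of nonzero-sum games are also developed in \cite{FRZ}.

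Several ideas below come from discrete time. Describing equilibrium paths by worst continuation values is due to Harris \cite{Har} and Abreu \cite{Abr}, and promised values serve as state variables in \cite{APS}. Equilibria of perfect-information games are obtained as limits of finite games in \cite{HLRR}. The observation that ties can destroy memoryless equilibria goes back to \cite{PY}. Immediate reactions and repeated moves at one instant are in the spirit of \cite{SS}. We also use Krylov's selection method \cite{Kry} and upper limits of schemes as in \cite{BS}.

In continuous time, Player 1 can deviate throughout an interval, and Player 2 can withhold an impulse throughout an interval. Every instant of such a deviation must be given a continuation equilibrium. These continuations must fit together exactly, although the values are discontinuous. Lemmas \ref{lem:wait} and \ref{lem:ratchet} achieve this and are the main new tools.

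\section{Model}\label{sec:model}

Let $\Sigma=[0,T]\times\R^n$. Between interventions the state obeys $\dot x=f(x,u)$, where Player 1's control takes values in $\Omega_1$. An impulse $\xi\in\Omega_2$ moves the state from $x$ to $x\oplus\xi:=x+g(x,\xi)$. In the game starting at $(t,x)$, Player $i$ minimizes
\[
J_i=\int_t^T h_i(x(s),u(s))\,ds+\sum_{j=1}^k B_i(x_j^-,\xi_j)+S_i(x_T).
\]
Here $x_j^-$ is the state to which the $j$th impulse is applied, and $x_T$ is the final state, after all impulses. We write $J,h,B,S$ for the vectors in $\R^2$, and compare vectors coordinatewise.

\begin{assumption}\label{ass}
The sets $\Omega_1,\Omega_2$ are nonempty compact metric spaces, and $f,g,h,B,S$ are continuous. The function $f$ is Lipschitz in $x$, uniformly in the control. The functions $h_2,S_2$ are bounded below, and $B_2\ge\mu$ for some $\mu>0$.
\end{assumption}

Adding constants, we take $h_2,S_2\ge0$.

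A \emph{control} is a relaxed control, that is, a measurable function of time whose values are probability measures on $\Omega_1$. The functions $f$ and $h$ are averaged against these measures. A control on $[t,T]$ is extended to $[0,t)$ by a fixed constant. With the initial point $(t,x)$ understood, $X^u(s)$ is the trajectory without impulses, and
\[
L^u(s)=\int_t^s h(X^u(r),u(r))\,dr .
\]
We use the following standard facts \cite{War}. The controls form a compact metrizable space, in which ordinary step controls are dense. The functionals $u\mapsto\int\phi(s,u(s))\,ds$, with $\phi\in C([0,T]\times\Omega_1)$, are continuous and separate controls. Finally, $X^u(s)$ and $L^u(s)$ are jointly continuous in $(s,t,x,u)$. In particular,
\[
\bar J(t,x)=\max_u\{L_2^u(T)+S_2(X^u(T))\}
\]
is continuous. It bounds Player 2's cost if she never intervenes.

A \emph{play} $\pi$ from $(t,x)$ consists of a control and finitely many impulses $(\tau_j,\xi_j)$, with $t\le\tau_1\le\dots\le\tau_k\le T$. It \emph{begins with an impulse} if $k\geq1$ and $\tau_1=t$. Put $\tau_0=t$ and $\tau_{k+1}=T$. For $0\le j\le k$ and $s\in[\tau_j,\tau_{j+1}]$, the \emph{tail} $\pi_{j,s}$ is the play that remains at time $s$ after $j$ impulses. Plays converge if their numbers of impulses are eventually equal and their initial points, controls, impulse times and impulses converge.

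\begin{lemma}\label{lem:comp}
A sequence of plays with bounded initial states and bounded costs $J_2$ has a convergent subsequence. If $\pi^m\to\pi$, then $J(\pi^m)\to J(\pi)$, and every tail of $\pi$ is a limit of tails of $\pi^m$.
\end{lemma}
\begin{proof}
The number of impulses is at most $J_2/\mu$, and the other components range over compact sets. States and costs converge by induction on the impulses. To approximate $\pi_{j,s}$, use $\pi^m_{j,s^m}$, where $s^m$ is the point of $[\tau^m_j,\tau^m_{j+1}]$ nearest to $s$.
\end{proof}

\section{Feedback Nash equilibrium with memory}\label{sec:fne}

\subsection{Strategies of the players}

A \emph{memoryless pair} consists of a feedback for Player 1, an intervention set $\I\subset\Sigma$, and a map $\zeta:\Sigma\to\Omega_2$. From each $(t,x)$ the feedback generates a control on $[t,T]$, and restarting it along the resulting trajectory gives the same control. Player 2 applies $\zeta$ at the infimum of the times at which the trajectory lies in $\I$. The pair is an FNE if, from every $(t,x)$, it generates finitely many impulses and no unilateral deviation generating finitely many impulses lowers the deviator's cost. This is the notion of \cite{SRZ}, without continuity requirements on the strategies.

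We now replace $(t,x)$ by a \emph{position} $z$, which consists of $(t,x)$ and a memory. We say that $z$ lies \emph{over} $(t,x)$. The memory enters neither the dynamics nor the costs.

\begin{definition}\label{def:pair}
A \emph{feedback pair with memory} consists of a set $Z$ of positions, with at least one over each point of $\Sigma$, a set $\I\subset Z$, a map $\zeta:\I\to\Omega_2$, and, for each $z$ over $(t,x)$, a control $\gamma(z)$ on $[t,T]$ and the following update rules.
\begin{enumerate}[label=(M\arabic*)]
\item An impulse $\xi$ leads to a position $z\cdot\xi$ over $(t,x\oplus\xi)$.
\item Under $\gamma(z)$, without impulses, the position at time $s\in[t,T]$ is $\varphi_s(z)$, over $(s,X^{\gamma(z)}(s))$. We require $\varphi_t(z)=z$, $\varphi_{s'}(\varphi_s(z))=\varphi_{s'}(z)$ for $s\le s'$, and $\gamma(\varphi_s(z))=\gamma(z)|_{[s,T]}$.
\item Any control $u$ determines a time $\tau=\tau(z,u)\in[t,T]$ and positions $z^u_s$ over $(s,X^u(s))$, $t\le s\le\tau$, with $z_t^u=z$ and $z^u_s\notin\I$ for $s<\tau$. They satisfy:
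\begin{enumerate}[label=(\alph*)]
\item if $s\le\tau$ and $u'=u$ on $[t,s]$, then $s\le\tau(z,u')$ and $z_s^{u'}=z_s^u$;
\item restarting from $z^u_s$ with $u|_{[s,T]}$ gives the same $\tau$ and the same positions;
\item if $u=\gamma(z)$, then $z^u_s=\varphi_s(z)$, and $z^u_\tau\in\I$ or $\tau=T$;
\item if $\tau<T$ and $z_\tau^u\notin\I$, the position switches at once to a position $A(z^u_\tau)\in\I$ over the same point. We call this an \emph{alarm}.
\end{enumerate}
\end{enumerate}
\end{definition}

When Player 1 conforms, Player 2 may choose any finite sequence of impulses, and the position follows (M1) and (M2). When Player 2 conforms, Player 1 may choose any control, and the position follows (M3). If it ends in $\I$, the impulse $\zeta$ is applied and Player 1 chooses again; otherwise the game is over. Since the game is deterministic, every unilateral deviation amounts to such choices. Let $\pi(z)$ be the outcome when both conform.

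\begin{definition}\label{def:eq}
The pair is an \emph{equilibrium} if, for every $z\in Z$, the outcome $\pi(z)$ has finitely many impulses and $J_i(\pi(z))\le J_i(\pi)$ for every play $\pi$ that Player $i$ can produce from $z$ by a unilateral deviation, $i=1,2$. The plays $\pi(z)$ of equilibria are called \emph{equilibrium plays}.
\end{definition}

\begin{remark}
A memoryless FNE with closed $\I$ is the case $Z=\Sigma$. Condition (M3a) is the causality of a first exit time from a closed set: Player 2 may act at the instant an exit begins. Her reaction must be credible, because Definition \ref{def:eq} also applies to the position reached after an alarm. Averaging $\gamma(z)$ over $[t,t+\varepsilon]$ and letting $\varepsilon\downarrow0$, where the limit exists, gives a pointwise feedback. By (M2) and Lebesgue's theorem, it reproduces the control almost everywhere along the motion.
\end{remark}

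\subsection{Verification theorem}

Let $W=(W_1,W_2):\Sigma\to\R^2$ have upper semicontinuous components. A play is \emph{$W$-acceptable} if each of its tails $\pi'$, with initial point $(t',x')$, satisfies $J(\pi')\le W(t',x')$. With $\sup\emptyset=-\infty$, put
\[
\Psi(t,x)=\sup\{J_1(\pi):\ \pi\text{ is $W$-acceptable, starts at $(t,x)$ and begins with an impulse}\}.
\]

\begin{definition}\label{def:sol}
The function $W$ is a \emph{solution of the HJB--QVI system} if the following hold for all $(t,x)\in\Sigma$ and $s\in[t,T]$.
\begin{enumerate}[label=(H\arabic*)]
\item For each $i$, some $W$-acceptable play from $(t,x)$ has $J_i=W_i(t,x)$.
\item For every control $u$,
\[
W_1(t,x)\le\max\Big\{L_1^u(s)+W_1(s,X^u(s)),\ \sup_{t\le r\le s}\big[L_1^u(r)+\Psi(r,X^u(r))\big]\Big\}.
\]
\item For every $\xi\in\Omega_2$, $W_2(t,x)\le B_2(x,\xi)+W_2(t,x\oplus\xi)$.
\item For some control $u$, $W_2(t,x)\le L_2^u(s)+W_2(s,X^u(s))$.
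\item $W_2(T,x)\le S_2(x)$.
\end{enumerate}
\end{definition}

\begin{remark}
Write $\mathcal H_i=h_i+\nabla W_i\cdot f$. At points of differentiability with $t<T$, (H2) gives $\partial_tW_1+\min_{\Omega_1}\mathcal H_1\ge0$ wherever $W_1>\Psi$, and (H4) gives $\partial_tW_2+\max_{\Omega_1}\mathcal H_2\ge0$. Condition (H3) is the usual obstacle inequality. The equalities in the system of \cite{SRZ} are replaced by (H1), in which the two players' bounds may be attained by different plays.
\end{remark}

\begin{theorem}[Verification]\label{thm:ver}
Let Assumption \ref{ass} hold and let $W$ be a solution. Then there is an equilibrium with memory in which every cost vector of a $W$-acceptable play from $(t,x)$ is the equilibrium cost at a position over $(t,x)$. Its memory is the vector of remaining costs, except after Player 2 has withheld a prescribed impulse and until she next intervenes, when it is a point of $\R^{n+3}$. Moreover, every $W$-acceptable play is an equilibrium play.
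\end{theorem}

The proof uses three lemmas, in which $W$ is a fixed solution. Let $E\subset\Sigma\times\R^2$ be the set of points $(t,x,J(\pi))$ with $\pi$ an acceptable play from $(t,x)$. Let $F\subset E$ be the set obtained from plays that begin with an impulse. For $p=(t,x,y)$ define
\[
p^u(s)=(s,X^u(s),y-L^u(s)),\qquad p\oplus\xi=(t,x\oplus\xi,y-B(x,\xi)).
\]
We call $p^u$ a \emph{free motion}. A point $p\in E$ is \emph{low} if $y_2$ is minimal among the points of $E$ with the same $(t,x,y_1)$.

\begin{lemma}\label{lem:E}
The sets $E$ and $F$ are closed, and are bounded over bounded subsets of $\Sigma$. Hence $\Psi$ is upper semicontinuous, and is attained where it is finite. Furthermore:
\begin{enumerate}[label=(\alph*)]
\item Each $p\in F$ has an impulse $\zeta(p)$ with $p\oplus\zeta(p)\in E$. If $(T,x,y)\in E\setminus F$, then $y=S(x)$.
\item If $p$ is low and $p^u$ stays in $E$ on $[t,s]$, then $p^u(s)$ is low.
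\item One can assign to each $p\in E\setminus F$ a control $u$ such that $p^u$ stays in $E$ up to its first visit to $F$, or up to $T$ if there is none. Before that visit, the control assigned to $p^u(s)$ is $u|_{[s,T]}$.
\end{enumerate}
\end{lemma}

The next lemma says what happens if Player 2 keeps waiting.

\begin{lemma}\label{lem:wait}
For each $p=(t,x,y)\in E$ there are a control $u$ and a path $P(s)=(s,X^u(s),y(s))\in E$, $t\le s\le T$, with $P(t)=p$, such that:
\begin{enumerate}[label=(\alph*)]
\item $y_2(s)+L_2^u(s)$ is nondecreasing;
\item if $P(s)\notin F$, then $P$ is a free motion on an interval $[s,\sigma]$ with $P(\sigma)\in F$ or $\sigma=T$.
\end{enumerate}
\end{lemma}

The third lemma deals with Player 1. As she deviates, her promised total cost is raised by the least amount that keeps the promise feasible. When that is no longer possible, an impulse is available to punish her.

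\begin{lemma}\label{lem:ratchet}
To each $p=(t,x,y)\in E$ and each control $u$ one can assign a time $\theta\in[t,T]$ and low points $R(s)\in E$ over $(s,X^u(s))$, $t\le s\le\theta$. Writing $R_1(s)$ for the $y_1$-coordinate, they satisfy:
\begin{enumerate}[label=(\alph*)]
\item $R_1(t)=y_1$, and $R_1+L_1^u$ is nondecreasing;
\item whether $s\le\theta$, and the point $R(s)$, depend only on $p$ and $u|_{[t,s]}$, and restarting from $R(s)$ gives the same $\theta$ and the same path;
\item if $p$ is low and $p^u$ stays in $E$ on $[t,s]$, then $\theta\ge s$ and $R=p^u$ on $[t,s]$;
\item if $\theta<T$, then $\Psi(\theta,X^u(\theta))\ge R_1(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
\emph{Step 1: positions and rules (M1), (M2).}
For each $p\in F$, fix a control and a path $P_p$ as in Lemma \ref{lem:wait}. Let $Z$ consist of the points of $E$ and the pairs $(p,s)$, where $p=(t,x,y)\in F$ and $t<s\le T$. Each position has a \emph{label} in $E$: a point of $E$ is its own label, and $(p,s)$ has label $P_p(s)$. A position with label $(t,x,y)$ lies over $(t,x)$, and we write $y(z)=y$.

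Let $\I$ be the set of positions with label in $F$, and take $\zeta$ from Lemma \ref{lem:E}(a). If $z\in\I$ has label $p$ and $\xi=\zeta(z)$, put $z\cdot\xi=p\oplus\xi$. In all other cases, let $z\cdot\xi$ be a point of $E$ over $(t,x\oplus\xi)$ with $y_2=W_2(t,x\oplus\xi)$. It exists by (H1).

From a point of $E\setminus F$, Player 1 uses the control of Lemma \ref{lem:E}(c), and the position moves freely until it reaches $F$ or time $T$. From $p\in F$ she uses the control of $P_p$, and the position at a later time $s$ is $(p,s)$. From $(p,s)$ she continues along the same path. This defines $\gamma$ and $\varphi$, and (M2) holds.

By Lemma \ref{lem:wait}(b) and the closedness of $F$, the motion $\varphi_s(z)$ has a first visit to $\I$ if it has any. Let $\sigma(z)$ be its time, or $T$ if there is none. The label moves freely on $[t,\sigma(z)]$.

\emph{Step 2: rule (M3).}
Given $z$ and $u$, let $e$ be the largest $s\le\sigma(z)$ such that $u=\gamma(z)$ almost everywhere on $[t,s]$. Put $z^u_s=\varphi_s(z)$ for $s\le e$. If $e=\sigma(z)$, put $\tau=e$. Otherwise apply Lemma \ref{lem:ratchet} to the label of $\varphi_e(z)$ and to $u$, and put
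\[
\tau=\inf\big(\{s\in(e,\theta]:R(s)\in F\}\cup\{\theta\}\big),\qquad z_s^u=R(s)\quad(e<s\le\tau).
\]
Suppose $\tau<T$ and $z^u_\tau\notin\I$. Then
\begin{equation}\label{eq:alarm}
\Psi(\tau,X^u(\tau))\ge y_1(z^u_\tau).
\end{equation}
If $\tau=\theta$, this is Lemma \ref{lem:ratchet}(d). If not, $R(s_m)\in F$ for some $s_m\downarrow\tau$, and \eqref{eq:alarm} follows from Lemma \ref{lem:ratchet}(a) and the upper semicontinuity of $\Psi$. We let the alarm lead to a point of $F$ with $y_1=\Psi$.

Condition (M3c) is clear, and (M3a) follows from Lemma \ref{lem:ratchet}(b). Condition (M3b) is clear if $s\le e$ or $z_s^u\in\I$. In the remaining case, $z'=R(s)$ is a low point of $E\setminus F$. Let $e'$ be the time $e$ computed from $z'$. On $[s,e']$, the motion $\varphi_r(z')$ is free and stays in $E$, so it equals $R(r)$ by Lemma \ref{lem:ratchet}(b,c). If $e'=\sigma(z')$, both constructions stop at $e'$. Otherwise the second one restarts $R$ at $e'$, which changes neither the path nor $\tau$. This proves (M3b).

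\emph{Step 3: optimality.}
Along a play from $z$, let $Y$ be the cost accumulated so far plus the current value of $y$. Initially $Y=y(z)$.

If both players conform, $Y$ is constant. Each impulse lowers $y_2$ by at least $\mu$, free motion does not raise it, and $y_2\ge0$. So there are finitely many impulses. The play ends at time $T$ outside $\I$, where $y=S(x)$ by Lemma \ref{lem:E}(a). Thus $J(\pi(z))=y(z)$.

If Player 1 deviates, $Y_1$ is nondecreasing by Lemma \ref{lem:ratchet}(a) and \eqref{eq:alarm}, and is unchanged by the prescribed impulses. The play again ends with $y=S(x)$. Her cost is therefore at least $y_1(z)$.

If Player 2 deviates, $Y_2$ is nondecreasing between impulses by Lemma \ref{lem:wait}(a). It is unchanged by a prescribed impulse. It does not fall at any other impulse, by $y_2\le W_2$ and (H3). At the end $y_2\le S_2(x)$ by (H5). Her cost is therefore at least $y_2(z)$.

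\emph{Step 4: a given acceptable play $\pi$.}
Add a position $[j,s]$ for each tail $\pi_{j,s}$, labeled by the initial point and cost of that tail. Put $[j,s]$ in $\I$ exactly when $j<k$ and $s=\tau_{j+1}$. There, prescribe $\xi_{j+1}$, leading to $[j+1,s]$. From $[j,s]$, Player 1 follows the control of $\pi$ up to $[j,\tau_{j+1}]$. If $j<k$, that position has a label $p\in F$, and without an impulse the motion continues through the positions $(p,s')$. All other rules are as above. Steps 2 and 3 apply unchanged, and the outcome from $[0,t]$ is $\pi$.
\end{proof}

\begin{remark}\label{rem:ord}
Suppose that $\{(f,h_1,h_2)(x,\omega):\omega\in\Omega_1\}$ is convex for every $x$. Fix a Borel map that selects, for each $x$ and each vector in this set, an $\omega$ realizing it. This map turns a relaxed control into an ordinary one with the same $X^u$ and $L^u$, and it commutes with restriction in time. Applying it to $\gamma$ in Step 1 gives an equilibrium in ordinary controls.
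\end{remark}

\subsection{Existence and computation}

Fix $N$, and put $\Delta=T/N$ and $t_k=k\Delta$. Take finite sets $\Omega_i^N\subset\Omega_i$ converging to $\Omega_i$ in the Hausdorff distance. Let $[\,\cdot\,]$ denote rounding to the lattice $\eta_N\mathbb Z^n$, where $N\eta_N\to0$. For a lattice point $x$, write
\[
x^\omega=[x+\Delta f(x,\omega)]\quad(\omega\in\Omega_1^N),\qquad x^\xi=[x\oplus\xi]\quad(\xi\in\Omega_2^N).
\]
We compute vectors $Q(t_k,x)$ and $V(t_k,x)$ for $k=N,\dots,0$.
\begin{enumerate}
\item Put $Q(T,x)=S(x)$. For $k<N$, choose $\omega=\omega_k(x)$ minimizing $\Delta h_1(x,\omega)+V_1(t_{k+1},x^\omega)$, and put $Q(t_k,x)=\Delta h(x,\omega)+V(t_{k+1},x^\omega)$.
\item Let $V_2(t_k,x)$ be the minimum, over finite and possibly empty strings of impulses, of their total cost to Player 2 plus $Q_2(t_k,\cdot)$ at the resulting point. Thus
\begin{equation}\label{eq:dqvi}
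V_2(t_k,x)=\min\Big\{Q_2(t_k,x),\ \min_\xi\big[B_2(x,\xi)+V_2(t_k,x^\xi)\big]\Big\}.
\end{equation}
\item If $V_2=Q_2$ at $(t_k,x)$, put $V_1=Q_1$ there. Otherwise call $(t_k,x)$ an \emph{intervention node}, choose a minimizing $\xi$ in \eqref{eq:dqvi}, and put $V_1(t_k,x)=B_1(x,\xi)+V_1(t_k,x^\xi)$.
\end{enumerate}
Only strings of length at most $Q_2/\mu$ matter in the second step. The third step terminates because $V_2\geq0$ drops by at least $\mu$ at each impulse. So each value requires finitely many operations. Following the chosen actions from a node gives a step control and a list of impulses. The continuous-time play with these actions is the \emph{computed play} from that node.

\begin{theorem}[Existence]\label{thm:ex}
Let Assumption \ref{ass} hold. Then the HJB--QVI system has a solution, and the game has an equilibrium with the finite-dimensional memory of Theorem \ref{thm:ver}. As $N\to\infty$, every sequence of computed plays with bounded initial states has a convergent subsequence. Every such limit is an equilibrium play, and its cost is the limit of the computed values $V$.
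\end{theorem}

We first record a direct consequence of Lemma \ref{lem:comp} and the identity $\bar J(T,\cdot)=S_2$.

\begin{lemma}\label{lem:fam}
Let $\PP$ be a closed set of plays that contains all tails of its members and a play from every point of $\Sigma$. Suppose $J_2(\pi)\le\bar J(t,x)$ for each $\pi\in\PP$ from $(t,x)$. Then
\[
W_i(t,x)=\max\{J_i(\pi):\pi\in\PP\text{ starts at }(t,x)\}
\]
is well defined and upper semicontinuous. All plays in $\PP$ are $W$-acceptable, and (H1) and (H5) hold.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Fix bounds on the initial state and on the number of impulses. Uniformly over the actions, the discrete states and costs then differ by $o(1)$ from those of the corresponding play. Indeed, each time step has error $O(\Delta^2+\eta_N)$, Gronwall's lemma applies between impulses, and $g,h,B,S$ are uniformly continuous on bounded sets.

Iterating $V_2\le Q_2$ gives $V_2\le\bar J+o(1)$ on bounded sets. This bounds the number of impulses in computed plays, so their costs equal $V+o(1)$. Lemma \ref{lem:comp} gives convergent subsequences.

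Let $\PP$ be the set of all limits of computed plays along subsequences $N\to\infty$. It is closed by a diagonal argument. A tail of a member of $\PP$ is a limit of tails of computed plays taken at grid dates. Each of these differs from a computed play only by $o(1)$ in the initial state. Hence $\PP$ satisfies the hypotheses of Lemma \ref{lem:fam}. We check (H2)--(H4) for the resulting $W$, assuming $s>t$ in (H2) and (H4), as we may.

For (H2), choose nodes converging to $(t,x)$ at which $V_1\to W_1(t,x)$. Choose controls $u^N\to u$ with values in $\Omega_1^N$, constant between grid dates. Follow $u^N$ in the discrete dynamics up to the first date $r^N$ at which the node is an intervention node or $r^N\ge s$. At all earlier nodes,
\[
V_1(t_k,x')\le\Delta h_1(x',\omega)+V_1(t_{k+1},(x')^\omega)\qquad\text{for all }\omega\in\Omega_1^N .
\]
Along a subsequence, $r^N\to r\in[t,s]$, and the computed plays from the final nodes converge to some $\pi'\in\PP$ from $(r,X^u(r))$. Summing and passing to the limit gives
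\begin{equation}\label{eq:lim}
W_1(t,x)\le L_1^u(r)+J_1(\pi').
\end{equation}
If $r=s$, then $J_1(\pi')\le W_1(s,X^u(s))$. If $r<s$, then $\pi'$ begins with an impulse, so $J_1(\pi')\le\Psi(r,X^u(r))$. This is (H2).

Now choose nodes converging to $(t,x)$ at which $V_2\to W_2(t,x)$. Along any nodes converging to a point $(t',x')$, we have $\limsup V_2\le W_2(t',x')$. So (H3) follows from \eqref{eq:dqvi} with impulses $\xi^N\to\xi$. For (H4), iterate $V_2\le Q_2$ along the controls $\omega_k$, without impulses, up to the first grid date not less than $s$. Then extract a convergent subsequence of the resulting step controls.

Thus $W$ is a solution. The remaining claims follow from Theorem \ref{thm:ver}, since the plays in $\PP$ are $W$-acceptable.
\end{proof}

\subsection{Characterization of equilibrium plays}

\begin{theorem}[Characterization]\label{thm:char}
Let Assumption \ref{ass} hold. The HJB--QVI system has a largest solution $W^*$, and $W_i^*(t,x)$ is the highest cost of Player $i$ over equilibrium plays from $(t,x)$. A play is an equilibrium play, for some memory, if and only if it is $W^*$-acceptable. The set of equilibrium plays is closed, and those from $(t,x)$ have at most $\bar J(t,x)/\mu$ impulses.
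\end{theorem}

\begin{proof}
Let $\PP$ be the closure of the set of equilibrium plays. Tails of equilibrium plays are equilibrium plays by (M2) and (M3). They satisfy $J_2\le\bar J$, because Player 2 may refrain from intervening. By Lemma \ref{lem:comp} and Theorem \ref{thm:ex}, we can apply Lemma \ref{lem:fam} to $\PP$. Call the result $W^*$.

To check (H2), fix $u$ and $s>t$. Choose positions $z^m$, possibly of different equilibria, over points converging to $(t,x)$, with $J_1(\pi(z^m))\to W_1^*(t,x)$. Let Player 1 use $u$ until $r^m=\min\{s,\tau(z^m,u)\}$ and conform afterwards. By (M3), the continuation at $r^m$ is an equilibrium play $\pi^m$, and it begins with an impulse if $r^m<s$. The deviation is not profitable, so $J_1(\pi(z^m))$ is at most the running cost up to $r^m$ plus $J_1(\pi^m)$. A subsequence gives \eqref{eq:lim} for $W^*$, and (H2) follows as before.

Next choose $z^m$ with $J_2(\pi(z^m))\to W_2^*(t,x)$. Player 2 may give the impulse $\xi$ at once and then conform. She may also wait until $s$ and then conform. Neither deviation is profitable. Upper semicontinuity of $W_2^*$ and compactness of the controls give (H3) and (H4).

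So $W^*$ is a solution, and all plays in $\PP$ are $W^*$-acceptable. Conversely, acceptable plays are equilibrium plays by Theorem \ref{thm:ver}. The three sets therefore coincide. If $W$ is any solution, (H1) and Theorem \ref{thm:ver} show that $W_i(t,x)$ is an equilibrium cost, so $W\le W^*$. The bound on the number of impulses follows from $J_2\le\bar J$, as in \cite{SRZ}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, and suppose that for each $(t,x)$ all equilibrium plays from $(t,x)$ have the same cost vector. Then there is a memoryless FNE, in relaxed controls, with a closed intervention set and continuous value functions.
\end{corollary}

\begin{proof}
For $W=W^*$, the set $E$ is the graph of $W^*$. It is closed and locally bounded, so $W^*$ is continuous. Let $\I$ be the projection of $F$ on $\Sigma$, which is closed, and take $\zeta$ from Lemma \ref{lem:E}(a).

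Consider the controls from $(t,x)$ along which $W_2^*+L_2^u$ is nondecreasing and $W^*+L^u$ is constant on every time interval spent outside $\I$. They form a compact set, which is nonempty by Lemma \ref{lem:wait}. These sets are stable under restriction and concatenation. The selection in the proof of Lemma \ref{lem:E}(c) therefore gives a memoryless $\gamma$.

Outside $\I$ we have $\Psi=-\infty$. By (H2) and continuity, $W_1^*+L_1^u$ is nondecreasing along every control up to the first visit to $\I$. Step 3 of the proof of Theorem \ref{thm:ver} now applies with $y=W^*$.
\end{proof}

\section{A scalar linear-quadratic game without a memoryless equilibrium}\label{sec:lq}

The game with targets of \cite{SRZ} has $\dot x=ax+bu$, $x\oplus\xi=x+\xi$, and
\begin{gather*}
h_1=\tfrac12\big(w_1(x-\rho_1)^2+r_1u^2\big),\qquad h_2=\tfrac12w_2(x-\rho_2)^2,\qquad S_i=\tfrac12s_i(x-\rho_i)^2,\\
B_1=z_1|\xi|,\qquad B_2=C+c\xi\ \text{ for an upward impulse},\qquad B_2=D-d\xi\ \text{ for a downward impulse}.
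\end{gather*}
We take $T=2$, $|u|\le1$ and $|\xi|\le10$. If $\Omega_2$ is regarded as the disjoint union of the upward impulses $[0,10]$ and the downward impulses $[-10,0]$, Assumption \ref{ass} holds. By Theorem \ref{thm:ex}, an equilibrium with memory exists for all positive cost coefficients.

\begin{table}[h]
\centering
\begin{tabular}{cccccccccccccc}
\toprule
$a$&$b$&$\rho_1$&$\rho_2$&$s_1$&$s_2$&$c$&$d$&$C$&$D$&$w_1$&$w_2$&$r_1$&$z_1$\\
\midrule
$-1$&$1$&$0$&$0$&$1$&$1$&$1$&$1$&$9$&$9/2$&$0$&$0$&$0$&$0$\\
\bottomrule
\end{tabular}
\caption{Reference parameters.}\label{tab}
\end{table}

\begin{theorem}\label{thm:lq}
For all parameters sufficiently close to those of Table \ref{tab} with $w_1,w_2,r_1,z_1>0$, this game has no memoryless FNE. This holds for piecewise continuous, measurable or relaxed controls, and whether or not impulses at time $T$ are allowed.
\end{theorem}

No threshold form or regularity is imposed on the strategies. The control bound is active in this example, whereas the formulas of \cite{SRZ} assume interior controls.

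\begin{proof}
We write $\approx$ for the value of a quantity at the reference parameters. Put
\[
\kappa=e^{|a|(T-t)},\qquad \qu=\frac x\kappa+\frac b{|a|}\Big(1-\frac1\kappa\Big),\qquad \ql=\frac x\kappa-\frac b{|a|}\Big(1-\frac1\kappa\Big).
\]
Thus $\qu$ and $\ql$ are the terminal states under $u\equiv1$ and $u\equiv-1$. Without impulses, $\qu$ cannot rise and $\ql$ cannot fall. An impulse $-\eta$ lowers both by $\eta/\kappa$. Let
\[
\beta=\rho_2+d/s_2\approx1,\qquad \ell=\beta+\sqrt{2D/s_2}\approx4 .
\]
Define $\Theta(x)=S_2(x)$ for $x\le\ell$ and $\Theta(x)=D+d(x-\beta)+S_2(\beta)$ for $x\ge\ell$. The two expressions agree at $\ell$. The bounded region
\[
\D=\{(t,x):1\le\kappa\le4,\ \ql\ge2,\ \qu\le\ell+\tfrac12\}
\]
cannot be left without an impulse, and $x>\max\{\rho_1,\rho_2\}$ on it. We call $\D\cap\{\qu=\ell\}$ the \emph{edge}. On the edge, $\ql\approx2+2/\kappa$.

Suppose a memoryless FNE exists, and let $V_2$ be Player 2's cost. Assume first that terminal impulses are allowed. Player 2 can wait until $T$ and jump to $\beta$ if the state exceeds $\ell$. Hence
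\begin{equation}\label{eq:up}
V_2\le\Theta(\qu)+Mw_2(\kappa-1)\quad\text{on }\D,
\end{equation}
with $M$ uniform near the reference parameters. Now $\Theta(\ell+\frac12)\approx8.5$ and $\min\{C,2D\}\approx9$. So an equilibrium play from $\D$ has at most one impulse, and it is downward.

\emph{Step 1: late in the game, Player 2 waits until $T$.}
Suppose she gives the impulse $-\eta$ at a point of $\D$. The terminal state $q$ satisfies $\eta\ge\kappa(\ql-q)$, so
\[
V_2\ge\Lambda:=D+\min_q\{d\kappa(\ql-q)+S_2(q)\}=D+d\kappa(\ql-\rho_2)-\frac{d^2\kappa^2}{2s_2}.
\]
Fix $\kappa\le2.8$ and use $\kappa\ql=\kappa\qu-2b(\kappa-1)/|a|$ to view $\Lambda-\Theta(\qu)$ as a function of $\qu$. It is nondecreasing for $\qu\ge\ell$. On $[2,\ell]$ it is a concave parabola, whose vertex $\rho_2+d\kappa/s_2\approx\kappa$ lies to the left of the midpoint. Its minimum is therefore at $\qu=\ell$, which gives
\[
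\Lambda-\Theta(\qu)\ge d(\kappa-1)\Big(\ell-\beta-\frac{2b}{|a|}-\frac{d(\kappa-1)}{2s_2}\Big).
\]
The last factor is $\approx(3-\kappa)/2\ge0.1$. For $\kappa>1$ and small $w_2$, this contradicts \eqref{eq:up}. Hence $\I$ does not meet $\D\cap\{1<\kappa\le2.8\}$.

At time $T$, the best impulse leads to $\beta$ and saves $\frac12s_2(x-\beta)^2-D$. So Player 2 does nothing if $2\le x<\ell$, and jumps to $\beta$ if $\ell<x\le\ell+\frac12$. At $x=\ell$ she takes one of these two actions.

\emph{Step 2: Player 2 intervenes at $(T,\ell)$.}
Suppose not. Start from the point of $\D$ with $\kappa=2$ and $\qu=\ell+\frac14$. There $u\equiv0$ ends below $\ell$. A control ending at or below $\ell$ costs Player 1 at least $S_1(2)\approx2$. A control ending above $\ell$ triggers the jump to $\beta$ and costs her $\approx\frac12$. Her equilibrium control therefore ends above $\ell$, and must use positive values.

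Multiply these positive values by a factor slightly less than one. The state still ends above $\ell$, the running cost does not rise, and the impulse is strictly smaller. Since $z_1>0$, this deviation is profitable, a contradiction.

\emph{Step 3: there is no intervention below the edge.}
Among plays without impulses from a point of $\D$, the control $u\equiv-1$ is Player 1's unique optimum. To see this, put $m=\int(u+1)\,ds$. Compared with $u\equiv-1$, the control $u$ raises her terminal cost by at least $S_1'(2)bm/4\approx m/2$, and lowers her running cost by at most $r_1m$.

By Step 1, no control leads to an impulse from a point of $\D$ with $\qu<\ell$ and $\kappa\le2.8$. So Player 1 uses $u\equiv-1$ from these points. Now start in $\D$ with $\qu<\ell$ and $\kappa>2.8$, and let Player 2 never intervene. From the time when $\kappa=2.8$, Player 1 uses $u\equiv-1$. The terminal state is then at least $2$ and at most $\approx2+2/2.8$. Player 2's cost is less than $4$, while any impulse costs at least $D\approx4.5$. Hence $\I$ does not meet $\D\cap\{\qu<\ell\}$, and Player 1 uses $u\equiv-1$ throughout this set.

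Let $U(t,x)$ be the minimum of $J_2$ over plays without impulses. It is convex in $x$. On $\D$ it is attained by $u\equiv-1$, so $U\approx\frac12\ql^2$ there. We have shown that $V_2=U$ on $\D\cap\{\qu<\ell\}$. Arbitrarily small downward impulses lead from the edge into this set. Therefore
\begin{equation}\label{eq:edge}
V_2\le D+U\quad\text{on the edge.}
\end{equation}

\emph{Step 4: there is no intervention on the edge before $T$.}
By Step 1 we may assume $\kappa>2.8$. At such a point of the edge,
\[
\partial_xU\approx(2+2/\kappa)/\kappa<0.97,
\]
so $\partial_xU<d$. By convexity, an impulse $-\eta$ with $\eta>0$ costs at least $D+d\eta+U(t,x-\eta)>D+U(t,x)$. This contradicts \eqref{eq:edge}. A null impulse would leave the state in $\I$ and trigger a second impulse, which was excluded.

\emph{Step 5: contradiction.}
Start on the edge with $\kappa=4$. The control $u\equiv1$ follows the edge and triggers the jump at $(T,\ell)$. It costs Player 1 $\approx\frac12$. Every other control ends below $\ell$, triggers no impulse, and costs her at least $S_1(\ql)\approx25/8$. So she uses $u\equiv1$, and $V_2\ge S_2(\ell)\approx8$. But $D+U\approx9/2+25/8=61/8<8$, contrary to \eqref{eq:edge}.

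Finally, suppose terminal impulses are forbidden. Then \eqref{eq:up} still holds, by intervening arbitrarily shortly before $T$. So $\I$ still avoids $\D\cap\{1<\kappa\le2.8\}$. Start from a point of this set with $\ql>\ell$. The equilibrium play has no impulse and ends above $\ell$. A jump to $\beta$ shortly before $T$ is then a profitable deviation.
\end{proof}

The proof shows what the memory is for. Player 2 is indifferent at $(T,\ell)$. From some initial states she must intervene there, so that Player 1 has a best response. From the state in Step 5, that same choice is incompatible with equilibrium. A memoryless strategy has to break the tie in one way for both.

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{ass} and the conventions of Sections \ref{sec:model} and \ref{sec:fne}, every game of continuous versus impulse control has an exact equilibrium in feedback on the state and a finite-dimensional memory. Two semicontinuous functions describe all equilibrium plays, and backward induction on a grid approximates some of them. For memoryless strategies, existence fails robustly in the scalar linear-quadratic game with bounded controls.

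The scheme is shown to converge only along subsequences, and no rate is given. It would be useful to know when the whole sequence converges, and when a memory with finitely many values suffices.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:E}}

The function $W_2$ is bounded above on bounded sets. By Lemma \ref{lem:comp}, acceptable plays with bounded initial states are relatively compact. Their limits are acceptable, because tails converge and $W$ is upper semicontinuous. Beginning with an impulse is also preserved. This proves the claims on $E$, $F$ and $\Psi$. Part (a) follows from the definitions, since tails of acceptable plays are acceptable.

(b) Suppose $p^u(s)$ is not low. Take an acceptable play from $(s,X^u(s))$ with the same first cost and a smaller second cost, and precede it by $u$ on $[t,s]$. Its tail at $r\in[t,s]$ costs at most $y-L^u(r)$, which is at most $W(r,X^u(r))$ since $p^u(r)\in E$. The new play is thus acceptable. Its first cost is $y_1$ and its second is less than $y_2$, so $p$ is not low.

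(c) Let $\mathcal V(p)$ be the set of controls $u$ for which $p^u$ stays in $E$ on some interval $[t,\sigma]$ with $p^u(\sigma)\in F$ or $\sigma=T$. It is compact, and contains the control of any acceptable play realizing $p$. Fix a dense sequence $(\phi_k)$ in $C([0,T]\times\Omega_1)$. Minimize $\int_t^T\phi_k(s,u(s))\,ds$ over $\mathcal V(p)$ successively for $k=1,2,\dots$. The nested compact sets of minimizers intersect in a single control $u$, the lexicographic minimizer.

Let $s$ precede the first visit of $p^u$ to $F$. Then $u|_{[s,T]}\in\mathcal V(p^u(s))$. Any element of $\mathcal V(p^u(s))$, preceded by $u|_{[t,s]}$, belongs to $\mathcal V(p)$. The functionals are additive in time, so $u|_{[s,T]}$ is the lexicographic minimizer in $\mathcal V(p^u(s))$. \qed

\subsection{Proof of Lemma \ref{lem:wait}}

\emph{Approximate paths.} Fix $m$ and put $a_0=t$, $p_0=p$. From $p_j\in E$ at time $a_j$, follow a free motion in $E$ up to a time $\sigma_j\ge a_j$ at which it lies in $F$, or up to $\sigma_j=T$. Stop if $\sigma_j=T$. Otherwise put $a_{j+1}=\min\{\sigma_j+1/m,T\}$ and use on $[\sigma_j,a_{j+1}]$ a control given by (H4). Let $p_{j+1}$ be a point of $E$ over the endpoint with $y_2=W_2$. After finitely many rounds we obtain a control $u^m$.

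On $[a_j,a_{j+1})$, or on $[a_j,T]$ in the last round, put
\[
Y^m(s)=y(p_j)+L^{u^m}(a_j),\qquad \sigma^m(s)=\sigma_j .
\]
These functions are uniformly bounded. By (H4), $Y_2^m$ is nondecreasing. Moreover $\sigma^m(s)\ge s-1/m$, and $(Y^m,\sigma^m)$ is constant on $[s,\sigma^m(s)]$. The point
\[
\big(r,X^{u^m}(r),Y^m(s)-L^{u^m}(r)\big)
\]
lies in $E$ for $\min\{s,\sigma^m(s)\}\le r\le\sigma^m(s)$. It lies in $F$ if $r=\sigma^m(s)<T$.

\emph{Limit.} Pass to a subsequence along which $u^m\to u$ and $(Y^m(r),\sigma^m(r))$ converges for every rational $r\in[t,T]$. For each $s$, choose a limit point $(Y(s),\bar\sigma(s))$ of $(Y^m(s),\sigma^m(s))$. Then $Y(t)=y$ and $\bar\sigma(s)\ge s$. Inserting a rational between any two times shows that $Y_2$ is nondecreasing. Since $E$ and $F$ are closed,
\begin{equation}\label{eq:arc}
\big(r,X^u(r),Y(s)-L^u(r)\big)\in E\qquad(s\le r\le\bar\sigma(s)),
\end{equation}
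and this point lies in $F$ if $r=\bar\sigma(s)<T$.

The pair $(Y,\bar\sigma)$ is constant on $[s,\bar\sigma(s))$. Indeed, take $s<r<s'<\bar\sigma(s)$ with $r$ rational. Along the subsequence used at $s$, the values at $s$ and $r$ eventually agree. So the limit at $r$ is $(Y(s),\bar\sigma(s))$. Then $\sigma^m(r)>s'$ for all large $m$, and the values at $r$ and $s'$ agree as well.

\emph{Endpoints.} Whenever $s<\bar\sigma(s)$, replace the value of $Y$ at $\bar\sigma(s)$ by its left limit. This keeps $Y_2$ nondecreasing and leaves $Y(t)$ unchanged. Put $P(s)=(s,X^u(s),Y(s)-L^u(s))$. By \eqref{eq:arc}, $P$ stays in $E$, and it lies in $F$ at every modified time before $T$.

If $s<T$ and $P(s)\notin F$, then $s$ was not modified and $\bar\sigma(s)>s$. The function $Y$ is now constant on $[s,\bar\sigma(s)]$. This gives (b) with $\sigma=\bar\sigma(s)$. \qed

\subsection{Proof of Lemma \ref{lem:ratchet}}

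Let $G(r)$ be the set of numbers $L_1^u(r)+y_1'$ with $(r,X^u(r),y')\in E$. The graph of $G$ is compact. Call $Y:[t,s]\to\R$ \emph{feasible} if it is nondecreasing, $Y(t)=y_1$, and $Y(r)\in G(r)$ for all $r$. The times $s$ for which a feasible function exists form an interval containing $t$. Let $\theta$ be its right endpoint. On this interval put
\[
\underline Y(s)=\inf\{Y(s):Y\text{ is feasible on }[t,s]\}.
\]
Then $\underline Y(s)\in G(s)$. Restrictions of feasible functions are feasible, so $\underline Y$ is nondecreasing, and hence itself feasible. If $\theta>t$, its left limit at $\theta$ lies in $G(\theta)$. So a feasible function exists on $[t,\theta]$, and the interval is closed. Let $R(s)$ be the low point over $(s,X^u(s))$ with $R_1(s)=\underline Y(s)-L_1^u(s)$.

Part (a) and the first assertion of (b) are immediate. For the second, restart at $R(s)$, still counting costs from $t$. The restriction of $\underline Y$ to $[s,\theta]$ is feasible for the restarted problem. Conversely, any function feasible for the restarted problem can be appended to $\underline Y|_{[t,s]}$. So the two problems have the same $\theta$ and the same minimal function.

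In (c), the constant $y_1$ is feasible on $[t,s]$, so it equals $\underline Y$ there. Lemma \ref{lem:E}(b) then gives $R=p^u$.

For (d), we may assume $\theta=t<T$, by (b). Suppose $\Psi(t,x)<y_1$. By upper semicontinuity there is $s>t$ with
\[
\sup_{t\le r\le s}\big[L_1^u(r)+\Psi(r,X^u(r))\big]<y_1 .
\]
Put $\chi(r)=L_1^u(r)+W_1(r,X^u(r))$. Then $\chi(r)\in G(r)$ by (H1), and $\chi(t)\ge y_1$. For $t\le r\le r'\le s$, condition (H2) shows that $\chi(r)\le\chi(r')$ whenever $\chi(r)\ge y_1$. Taking $r=t$ gives $\chi\ge y_1$ on $[t,s]$, so $\chi$ is nondecreasing there. The function equal to $y_1$ at $t$ and to $\chi$ on $(t,s]$ is thus feasible. This contradicts $\theta=t$. \qed

\end{document}
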